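# Temporal Difference Learning Without the Jacobian: A Sector Bound for Nonlinear State Space Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Differential TD-learning fits the gradient of a value function, but it requires the Jacobian of the dynamics. Ordinary TD-learning does not, and it is optimal in a gradient-like norm when the Markov chain is reversible. No nonlinear model with additive Gaussian noise is reversible. We show that a substitute for reversibility passes from the Jacobian to the transition operator. Suppose the dynamics contract on a time scale $T$, and each Jacobian satisfies a sector bound with constant $K$. Then the transition operator satisfies the same bound with constant $O(K^2\log^3T)$. This holds in every dimension, with no assumption on second derivatives or on the invariant law. Consequently, for average cost and polynomial bases, model-free LSTD(0) matches the gradient error of differential LSTD up to a polylogarithmic factor. Under contraction alone the factor can be of order $\sqrt T$. We also bound the sensitivity process and the bias of differential LSTD($\lambda$). For diffusions the logarithms disappear, and the constant is the best possible.

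## 1 Introduction

A temporal difference (TD) algorithm converges to the solution of a projected Bellman equation. That solution need not minimize any error criterion, and the classical bounds on its error deteriorate as the time horizon grows. This paper identifies a property of the dynamics that removes almost all of the deterioration.

The setting is the nonlinear state space model on $\mathbb R^\ell$,
$$X(t+1)=a(X(t))+N(t+1),\tag{1}$$
where the $N(t)$ are i.i.d. standard Gaussian vectors. The transition operator is $P$ and the invariant law is $\pi$. We write $\langle f,g\rangle=\int\bar fg\,d\pi$, and $\|\cdot\|$ for the associated norm, also for vector- and matrix-valued functions.

### 1.1 Value functions

For a cost function $c$ and $0<\beta<1$, the discounted value function is $h_\beta=\sum_{t\ge0}\beta^tP^tc$. The relative value function is $h=h_1=\sum_{t\ge0}P^t(c-\pi(c))$. Approximations have the form $h^\theta=\sum_{j=1}^d\theta_j\psi_j$.

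Throughout, $c$ and the $\psi_j$ are real $C^1$ functions with gradients of polynomial growth, and $1,\psi_1,\dots,\psi_d$ are linearly independent.

### 1.2 Differential TD-learning

The $\nabla$-LSTD algorithm of Devraj, Kontoyiannis and Meyn [1] solves
$$\min_\theta\|\nabla h^\theta-\nabla h_\beta\|.\tag{2}$$
This criterion suits control, since policy improvement uses the gradient of the value function. The algorithm is built from the sensitivity process $\mathcal S(t)=\partial X(t)/\partial X(0)$, so it needs the Jacobian of $a$ along the trajectory.

In [1] this requirement is singled out as the main limitation. A bias bound for the variants $\nabla$-LSTD($\lambda$) is also left open there.

### 1.3 TD-learning and the sector condition

The standard LSTD(0) algorithm uses only observed states and costs. Its limit $h^\circ=h^{\theta^\circ}$ is characterized by [3, 4]
$$\langle\psi_j,(I-\beta P)(h^\circ-h_\beta)\rangle=0,\qquad1\le j\le d.\tag{3}$$
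In the norm of $L_2(\pi)$, its error can exceed the best possible by a factor that grows with the horizon [3, 6].

A norm closer to (2) is given by
$$\mathcal E_\beta(f)=\operatorname{Re}\langle f,(I-\beta P)f\rangle=(1-\beta)\|f\|^2+\tfrac\beta2\,\mathsf E|f(X(1))-f(X(0))|^2,$$
where the expectation is in steady state. Ollivier [7] observed that $h^\circ$ is optimal in this norm when the chain is reversible.

By Céa's argument [9], reversibility can be replaced by the *sector condition*,
$$|\langle f,(I-P)g\rangle|\le\kappa\,\mathcal E_1(f)^{1/2}\mathcal E_1(g)^{1/2},\tag{4}$$
at the cost of a factor $\kappa$. This condition is familiar from Varadhan's work on non-reversible processes [10].

The difficulty is that (4) is a statement about $\pi$, and for (1) there is no formula for $\pi$. Reversibility does not help. Detailed balance forces $y\cdot a(x)-x\cdot a(y)$ to be a function of $x$ plus a function of $y$, and then $a$ is affine.

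### 1.4 Summary of contributions

$(i)$ Theorem 2.1 shows that a pointwise sector bound on the Jacobian, with constant $K$, implies (4) with $\kappa=O(K^2\log^3T)$. Here $1-1/T$ is the contraction factor of $a$. Contraction alone gives $\kappa\le2\sqrt T$, and that order is attained. The theorem applies with $K=1$ to the unadjusted Langevin algorithm for any smooth, strongly convex potential.

$(ii)$ Theorem 4.1 deduces that LSTD(0) is nearly optimal for $\mathcal E_\beta$, uniformly in $\beta$. For average cost and polynomial bases, it nearly solves (2) without using the Jacobian.

$(iii)$ Theorem 4.2 shows that second moments of the sensitivity process decay at the mixing rate of the chain, up to powers of $K$ and $\log T$. It also gives a bias bound for $\nabla$-LSTD($\lambda$).

$(iv)$ Theorem 4.3 treats diffusions, whose generator inherits the constant $K$ with no loss.

The closest earlier results concern linear dynamics. There the transition semigroup is a second quantization [12], and its sector is known exactly [11]. Our proof also uses second quantization, but applies it to the time shift of the noise.

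For elliptic diffusions, Mou and Zhu [8] obtain TD approximation factors that stay bounded as the sampling interval shrinks, with model-dependent constants. Earlier bounds on the sensitivity process concern its mean [2], or rely on the worst local contraction rate along the path [13]. We know of no earlier dimension-free improvement on $\kappa=O(\sqrt T)$ for nonlinear models of the form (1).

The main result is stated in Section 2 and proved in Section 3. Section 4 contains the consequences for learning, Section 5 gives examples, and Section 6 concludes.

## 2 Assumptions and the Sector Bound

### 2.1 Markovian model

Let $A(x)=[\partial a_i/\partial x_j]$, so that $\mathcal S(t)=A(X(t-1))\cdots A(X(0))$.

**Assumption A1.** The map $a$ is $C^1$. For some $T\ge2$, every $A(x)$ has operator norm at most $1-1/T$.

Iterating (1) from the remote past then gives a stationary solution in which $X(t)$ is a function of $\{N(s):s\le t\}$ [14]. Its law $\pi$ has a positive density and moments of all orders. Expectations refer to this solution.

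Define
$$\mathcal D(f)=\|f\|^2-\|Pf\|^2=\mathsf E\operatorname{Var}\big(f(X(1))\mid X(0)\big).$$
Expanding the square gives
$$2\mathcal E_1(f)=\mathcal D(f)+\|(I-P)f\|^2.\tag{5}$$
For a standard Gaussian $N$, the Hermite expansion shows that $|\mathsf E\nabla\phi(N)|^2\le\operatorname{Var}\phi(N)\le\mathsf E|\nabla\phi(N)|^2$. Since $\nabla Pf=A^{\mathsf T}P\nabla f$, we obtain
$$\|\nabla Pf\|^2\le\|P\nabla f\|^2\le\mathcal D(f)\le\|\nabla f\|^2,\qquad\mathcal D(Pf)\le(1-1/T)^2\,\mathcal D(f).\tag{6}$$
The last inequality extends to $L_2(\pi)$ by density.

The *relaxation time* $\tau\ge1$ is the least constant such that $\operatorname{Var}_\pi f\le\tau\mathcal D(f)$ for all $f$. The identity $\operatorname{Var}_\pi f=\sum_{t\ge0}\mathcal D(P^tf)$ gives $\tau\le T$. Together with (5) and Cauchy–Schwarz, this yields (4) with $\kappa=2\sqrt T$.

The analog of $\mathcal D$ for a single Jacobian is
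$$|v|_x^2=|v|^2-|A(x)^{\mathsf T}v|^2 .$$

**Assumption A2.** For some $K\ge1$ and all $x,u,v\in\mathbb R^\ell$,
$$|u^{\mathsf T}(I-A(x))v|\le K\,|u|_x\,|v|_x .$$

This is an operator norm bound on a real matrix, so it also holds for complex $u,v$. It implies $|(I-A(x)^{\mathsf T})v|\le K|v|_x$. It holds with $K=1$ if every $A(x)$ is symmetric and positive semidefinite.

### 2.2 Main result

**Theorem 2.1.** *There is a universal constant $C_0$ with the following property. Suppose that A1 and A2 hold, and put $\Gamma=C_0K^2\log^3T$. Then*
$$|\langle f,(I-P)g\rangle|\le\Gamma\,\mathcal D(f)^{1/2}\mathcal D(g)^{1/2},\qquad f,g\in L_2(\pi).\tag{7}$$
*In particular, (4) holds with $\kappa=2\Gamma$.*

We take $C_0\ge4$, so that $\Gamma\ge K$. One consequence is that the chain cannot sustain oscillations.

**Corollary 2.2.** *Under A1 and A2, the spectrum of $P$ on $L_2(\pi)$ lies in $\{z:|1-z|\le2\Gamma(1-|z|)\}$. Moreover, $\|P^{t+1}-P^t\|\le2\Gamma/t$ for $t\ge1$.*

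*Proof.* If $\|f\|=1$ and $z=\langle f,Pf\rangle$, then (7) gives $|1-z|\le\Gamma(1-|z|^2)$. So the stated region contains the numerical range, and hence the spectrum.

On this region, $|z^t(1-z)|\le2\Gamma/(et)$. By [16], the norm of a polynomial in $P$ is at most $1+\sqrt2$ times its supremum on the numerical range. ∎

## 3 Derivation and Analysis

In this section $C$ denotes a universal constant that may change from line to line. The work lies in the following bound.

**Proposition 3.1.** *Suppose that A1 and A2 hold. For every bounded, complex $C^1$ function $f$ with bounded gradient,*
$$|\langle f,(I-P)f\rangle|\le CK^2\log^3T\,\|\nabla f\|^2 .$$

*Proof of Theorem 2.1.* Let $\mathcal D(\cdot,\cdot)$ be the Hermitian form associated with $\mathcal D$. For $f$ as in the proposition,
$$\langle f,(I-P)f\rangle=\langle Pf,(I-P)Pf\rangle+\mathcal D(f,f-Pf).$$
By (6), the last term has modulus at most $2\mathcal D(f)$. By the proposition applied to $Pf$, and (6), the first has modulus at most $CK^2\log^3T\,\mathcal D(f)$. The resulting bound extends to complex $L_2(\pi)$ by density. Polarization gives (7) at the cost of a factor 2. ∎

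To prove the proposition, we may assume that $a$ and $f$ are smooth, with bounded derivatives of every positive order. Indeed, A2 is equivalent to
$$2|u^{\mathsf T}(I-A(x))v|\le K(|u|_x^2+|v|_x^2)\quad\text{for all }u,v,$$
which is a convex condition on $A(x)$. Mollifying $a$ at scale $\epsilon$ therefore preserves both assumptions, and it moves the stationary solution by at most $T\epsilon$. Mollify $f$ as well, and pass to the limit by bounded convergence.

### 3.1 Representation on the noise space

We work in the complex $L_2$ space of the sequence $\{N(t):t\in\mathbb Z\}$, and keep the notation $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$. Background on Wiener chaos can be found in [15, Chapter 1].

Let $D_t$ be the gradient with respect to $N(t)$. The operators $n_t=D_t^*D_t$ commute,  and $n_t$ measures the Hermite degree in $N(t)$. We write $\mathbf 1\{\cdots\}$ for their joint spectral projections. The operator $D_t$ commutes with $n_s$ for $s\ne t$. For bounded functions $\chi$,
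$$D_t\,\chi(n_t)=\chi(n_t+1)D_t,\qquad\|D_t\Psi\|^2=\langle\Psi,n_t\Psi\rangle.\tag{8}$$

Put $D_t'=D_{t+1}-D_t$. On the space $\mathbb D=\{\Psi:\sum_t\|D_t\Psi\|^2<\infty\}$, define
$$b(\Psi,\Xi)=\sum_t\langle D_{t+1}\Psi,D'_t\Xi\rangle,\qquad V(\Psi)=\sum_t\|D_t'\Psi\|^2=2\operatorname{Re}b(\Psi,\Psi).$$
Let $\Theta$ be the unitary shift that replaces each $N(t)$ by $N(t+1)$.

The $k$th chaos is a space of symmetric kernels in $k$ time variables. On it, $\Theta$ shifts all $k$ variables. The operator $\sum_tD_{t+1}^*D_t$ is the sum of the $k$ operators that shift one variable each. After a Fourier transform, $\Theta$ is therefore multiplication by $z_1\cdots z_k$, where $|z_j|=1$, and $b$ is the form of multiplication by
$$\zeta=\sum_{j=1}^k(1-z_j).$$

For $\operatorname{Re}w\ge0$ we have $|e^{-w}-1+w|\le\min(|w|^2/2,\,2|w|)$. Taking $w=1-z_j$ and telescoping the product gives $|z_1\cdots z_k-e^{-\zeta}|\le\operatorname{Re}\zeta$. Taking $w=\zeta$ then gives, for $G\in\mathbb D$,
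$$|\langle G,(I-\Theta)G\rangle|\le|b(G,G)|+\tfrac12V(G)+\tfrac52\,q(G),\qquad q(G)=\Big\langle G,\frac{|\zeta|^2}{1+|\zeta|}G\Big\rangle.\tag{9}$$
Here $q(G)$ is finite because $|\zeta|\le2k$.

Now let
$$\Phi=f(X(0)),\qquad\delta=\|\nabla f\|^2,\qquad A_s=A(X(s)).$$
The quantity to be bounded is $\langle\Phi,(I-\Theta)\Phi\rangle$. We have $D_t\Phi=0$ for $t>0$, and $D_0\Phi=\nabla f(X(0))$. The remaining derivatives follow the sensitivity recursion,
$$D_s\Phi=A_s^{\mathsf T}D_{s+1}\Phi,\qquad s<0.\tag{10}$$

For a random vector $u$, write $[u]_s^2=\mathsf E|u|_{X(s)}^2$. For $s<0$ put
$$\epsilon_s=[D_{s+1}\Phi]_s^2=\|D_{s+1}\Phi\|^2-\|D_s\Phi\|^2 .$$
Assumption A2 gives $\|D'_s\Phi\|^2\le K^2\epsilon_s$. Consequently,
$$\sum_{s<0}\epsilon_s\le\delta,\qquad V(\Phi)\le2K^2\delta,\qquad\sum_t\|D_t\Phi\|^2\le T\delta.\tag{11}$$

For $G=\Phi$, these bounds and A2 control the first two terms in (9). A direct second-moment bound on the third would involve second derivatives of $a$. We avoid them by truncating the Hermite degrees.

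### 3.2 Truncation

Let $r=\lceil\log_4T\rceil$ and $m=9r$, and define
$$\Pi_s=\mathbf 1\{n_t\le m\text{ for all }t>s\},\qquad\Pi=\mathbf 1\{n_t\le m\text{ for all }t\}.$$
The projection $\Pi$ commutes with $\Theta$. The projection $\Pi_s$ acts only on the noise after time $s$, so it commutes with multiplication by any function of $X(s)$.

The truncation removes little. The proof of the next lemma is in Appendix A.

**Lemma 3.2.** $m\,\|\Phi-\Pi\Phi\|^2\le CK^2\delta$.

Call $\Xi$ *$t$-Markov* if $\Xi=\xi(X(t);N(t+1),N(t+2),\dots)$, where $x\mapsto\xi(x;\cdot)$ is a $C^1$ map into $L_2$ with bounded derivative. Such a variable is also $s$-Markov for $s<t$. By the chain rule it satisfies the recursion (10) for every $s<t$.

**Lemma 3.3.** *If $\Xi$ is $t$-Markov, then*
$$\sum_{s<t}[D_{s+1}\Pi_s\Xi]_s^2\le(m+1)\|\Xi\|^2 .$$

*Proof.* By (8), $D_{s+1}\Pi_s=\mathbf 1\{n_{s+1}<m\}\Pi_sD_{s+1}$. Projections acting on the noise after time $s$ are contractions for $[\cdot]_s$, and they commute with $A_s$. Hence
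$$[D_{s+1}\Pi_s\Xi]_s^2\le[\Pi_sD_{s+1}\Xi]_s^2=\|\Pi_sD_{s+1}\Xi\|^2-\|\Pi_sD_s\Xi\|^2\le\|\Pi_sD_{s+1}\Xi\|^2-\|\Pi_{s-1}D_s\Xi\|^2 .$$
The sum telescopes, and it is bounded by
$$\|\Pi_{t-1}D_t\Xi\|^2\le\|D_t\mathbf 1\{n_t\le m+1\}\Xi\|^2\le(m+1)\|\Xi\|^2.\qquad∎$$

### 3.3 A stopped sum

The operator $D_{s+1}\Pi_s$ has norm at most $\sqrt m$. Define
$$Y_s=(D_{s+1}\Pi_s)^*D_s'\Phi,\qquad Y=\sum_{s\le0}Y_s .$$
The series converges, because A1 gives
$$\|Y_s\|\le2\sqrt{m\delta}\,(1-1/T)^{|s|-1}.\tag{12}$$
Since $\Pi_s\Pi=\Pi$, we have
$$b(\Pi\Psi,\Phi)=\langle\Pi\Psi,Y\rangle,\qquad\Psi\in\mathbb D.\tag{13}$$

The terms $Y_s$ are almost orthogonal. We exploit this by a dyadic argument in the style of Rademacher and Menshov.

**Lemma 3.4.** $|\langle\Phi,Y\rangle|\le K\delta$, *and* $\|Y\|\le CK\sqrt{m\delta}\,\log T$.

*Proof.* For $s<0$ we have $D_s'\Phi=(I-A_s^{\mathsf T})D_{s+1}\Phi$. So A2 gives, for any $\Xi$,
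$$|\langle Y_s,\Xi\rangle|\le K\sqrt{\epsilon_s}\,[D_{s+1}\Pi_s\Xi]_s.\tag{14}$$
For $\Xi=\Phi$ the right side is at most $K\epsilon_s$. Also $\langle Y_0,\Phi\rangle=0$, because $D_1\Pi_0\Phi=0$. This proves the first bound.

Each $Y_s$ is $s$-Markov. Indeed, $D_s'\Phi$ is a function of $X(s)$ and later noise with bounded derivatives, and $(D_{s+1}\Pi_s)^*$ is a bounded operator acting only on the later noise.

Write $Y_J=\sum_{s\in J}Y_s$. Let $I$ and $J$ be finite intervals of nonpositive integers, with $I$ entirely earlier than $J$. Then $Y_J$ is $(\min J)$-Markov. By (14) and Lemma 3.3,
$$|\langle Y_I,Y_J\rangle|\le K\sqrt{m+1}\,\Big(\sum_{s\in I}\epsilon_s\Big)^{1/2}\|Y_J\|.\tag{15}$$

Partition the nonpositive integers into consecutive blocks of length $2^k$. Let $\sigma_k^2$ be the sum of $\|Y_J\|^2$ over these blocks. By (11), $\sigma_0^2\le2mK^2\delta$.

Apply (15) to the two halves of each block of length $2^{k+1}$, and sum using Cauchy–Schwarz:
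$$\sigma_{k+1}^2\le\sigma_k^2+2K\sqrt{(m+1)\delta}\;\sigma_k .$$
It follows that $\sigma_k\le(k+2)K\sqrt{(m+1)\delta}$.

Choose the least $k$ with $2^k\ge T^2$. The block containing $0$ contributes at most $\sigma_k$ to $\|Y\|$. By (12), all remaining terms together contribute at most $2\sqrt{m\delta}$. ∎

### 3.4 Proof of Proposition 3.1

Put $G=\Pi\Phi$ and $R_t=\Pi\,\mathbf 1\{n_t=m\}$. By (8),
$$D_t\Pi=(\Pi-R_t)D_t,\qquad R_tD_t=D_t\,\mathbf 1\{n_t=m+1,\ n_s\le m\text{ for }s\ne t\}.$$
As $t$ varies, the last projections are orthogonal to one another and to $\Pi$. Hence
$$\sum_t\|R_tD_t\Psi\|^2\le(m+1)\|\Psi-\Pi\Psi\|^2.\tag{16}$$
Now $D'_tG=\Pi D_t'\Phi-R_{t+1}D_{t+1}\Phi+R_tD_t\Phi$. So (11), (16) and Lemma 3.2 give
$$V(G)\le CK^2\delta.\tag{17}$$

For $\Psi\in\mathbb D$, the same identities and a summation by parts give
$$b(\Psi,G)=b(\Pi\Psi,\Phi)+\sum_t\langle D'_t\Psi,R_tD_t\Phi\rangle+\sum_t\langle R_{t+1}D_{t+1}\Psi,D'_t\Phi\rangle .$$
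Using (11), (13), (16) and Lemma 3.2, we obtain
$$|b(\Psi,G)|\le|\langle\Pi\Psi,Y\rangle|+CK\sqrt\delta\,\Big(V(\Psi)^{1/2}+\sqrt m\,\|\Psi-\Pi\Psi\|\Big).\tag{18}$$

First take $\Psi=G$. By (17) and Lemmas 3.2 and 3.4,
$$|b(G,G)|\le|\langle\Phi,Y\rangle|+\|\Phi-G\|\,\|Y\|+CK^2\delta\le CK^2\delta\log T .$$

Next take $\Psi=\zeta(1+|\zeta|)^{-1}G$. The multiplier preserves each chaos and has modulus at most one. Therefore $\Psi\in\mathbb D$, and
$$b(\Psi,G)=q(G),\qquad\|\Psi\|^2\le q(G),\qquad V(\Psi)\le V(G).$$
Inequality (18) becomes
$$q(G)\le CK\sqrt{m\delta}\,(\log T)\,q(G)^{1/2}+CK^2\delta .$$
Since $m\le C\log T$, this implies $q(G)\le CK^2\delta\log^3T$.

All three terms in (9) are now bounded by $CK^2\delta\log^3T$. Finally, $\Pi$ commutes with $\Theta$, so
$$|\langle\Phi,(I-\Theta)\Phi\rangle|\le|\langle G,(I-\Theta)G\rangle|+2\|\Phi-G\|^2 .$$
Lemma 3.2 completes the proof. ∎

## 4 Consequences for TD-Learning

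### 4.1 Near-optimality of LSTD(0)

Equation (3) has a unique solution, since $\mathcal E_\beta$ is positive definite on the span of the basis.

**Theorem 4.1.** *Suppose that A1 and A2 hold.*

$(i)$ *For every $0<\beta\le1$,*
$$\mathcal E_\beta(h^\circ-h_\beta)^{1/2}\le2\Gamma\min_\theta\mathcal E_\beta(h^\theta-h_\beta)^{1/2}.$$

$(ii)$ *For $\beta=1$ and any basis,*
$$\|P\nabla h^\circ-P\nabla h\|\le2\Gamma\min_\theta\|\nabla h^\theta-\nabla h\|.$$

$(iii)$ *For $\beta=1$ and any basis of polynomials of degree at most $p$,*
$$\|\nabla h^\circ-\nabla h\|\le4\sqrt p\,\Gamma\min_\theta\|\nabla h^\theta-\nabla h\|.$$

The minimum in $(ii)$ and $(iii)$ is the limiting error of $\nabla$-LSTD. The field $P\nabla h$ is the one used in a gradient step of policy improvement. If a control $u$ is added to (1), then $P\nabla h\,(x)$ is the gradient of $\mathsf E\,h(a(x)+u+N)$ at $u=0$.

*Proof.* Write $e=h^\circ-h_\beta$ and $e'=h^\theta-h_\beta$. By (3), (5) and (7),
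$$\mathcal E_\beta(e)=\langle e',(I-\beta P)e\rangle\le(1-\beta)\|e'\|\|e\|+\beta\Gamma\sqrt{\mathcal D(e')\mathcal D(e)}\le2\Gamma\sqrt{\mathcal E_\beta(e')\mathcal E_\beta(e)} .$$
This proves $(i)$.

For $\beta=1$, the first inequality and (5) give $\mathcal D(e)^{1/2}\le2\Gamma\mathcal D(e')^{1/2}$. Part $(ii)$ then follows from (6).

If $\phi$ is a polynomial of degree at most $p$, the Hermite expansion of $\phi(y+N)$ gives $\|\nabla\phi\|^2\le p\,\mathcal D(\phi)$. Taking $\phi=e-e'$, we get
$$\|\nabla(e-e')\|\le\sqrt p\,(2\Gamma+1)\|\nabla e'\|,$$
which implies $(iii)$. ∎

### 4.2 Differential LSTD($\lambda$)

The operator $Q$ of [1] acts on vector fields by $Qu=A^{\mathsf T}Pu$, and $\nabla c=(I-\beta Q)\nabla h_\beta$. On expanding the eligibility matrices, the Galerkin equation that defines $\nabla$-LSTD($\lambda$) reads
$$\big\langle\nabla\psi_j,(I-\lambda\beta Q)^{-1}(I-\beta Q)(\nabla h^\theta-\nabla h_\beta)\big\rangle=0,\qquad1\le j\le d.\tag{19}$$

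Assumption A1 gives $\|Q\|\le1-1/T$. But $T$ reflects the weakest contraction anywhere in the state space, and it can be far larger than $\tau$. The sector bound shows that $\tau$ is the relevant time scale.

**Theorem 4.2.** *Suppose that A1 and A2 hold, and let $\rho=\big(1-1/(7\Gamma^2\tau)\big)^{1/2}$.*

$(i)$ *We have $\|Q\|\le\rho$. For real vector fields $u,w\in L_4(\pi)$,*
$$\mathsf E\,\big|u(X(t))^{\mathsf T}\mathcal S(t)\,w(X(0))\big|^2\le\rho^t\,\|u\|_{L_4}^2\|w\|_{L_4}^2 .$$

$(ii)$ *For $0\le\lambda\le1$ and $0<\beta\le1$, equation (19) has a unique solution $\theta(\lambda)$, and*
$$\|\nabla h^{\theta(\lambda)}-\nabla h_\beta\|^2\le\frac{1-\lambda\beta\rho}{1-\beta\rho}\,\min_\theta\|\nabla h^\theta-\nabla h_\beta\|^2 .$$

*Proof.* For a vector field $u$, put
$$\mathcal D_Q(u)=\|u\|^2-\|Qu\|^2=\mathcal D(u)+\int|Pu(x)|_x^2\,\pi(dx),$$
where $\mathcal D$ is summed over coordinates. Then $\operatorname{Var}_\pi u\le\tau\mathcal D_Q(u)$, so it remains to bound the mean $\pi(u)$.

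Fix a unit vector $e$. Let $f(x)=e\cdot x-\int e\cdot y\,\pi(dy)$ and $\phi=\sum_{t\ge0}P^tf$. Then $\xi=\nabla\phi=\sum_{t\ge0}Q^te$ satisfies $(I-Q)\xi=e$. Since $\mathcal D(f)=1$,
$$\mathcal D(\phi)=\|\phi\|^2-\|\phi-f\|^2\le2\langle\phi,f\rangle\le2\tau\,\mathcal D(\phi)^{1/2}.$$
By (6), $\|\xi\|\le1+\|\nabla P\phi\|\le1+2\tau\le3\tau$. Therefore
$$\mathcal D_Q(\xi)=\|\xi\|^2-\|\xi-e\|^2\le6\tau .$$

We now use Theorem 2.1, Assumption A2, and the inequalities $\mathcal D(Pu)\le\mathcal D(u)$ and $K\le\Gamma$:
$$e\cdot\pi(u)=\langle Pu,(I-P)\xi\rangle+\langle Pu,(I-A^{\mathsf T})P\xi\rangle\le\Gamma\sqrt{\mathcal D_Q(u)\mathcal D_Q(\xi)} .$$
Thus $\|u\|^2\le(\tau+6\Gamma^2\tau)\mathcal D_Q(u)$, which gives $\|Q\|\le\rho$.

On matrix fields, define $Q_2M=A^{\mathsf T}(PM)A$. This applies $Q$ to each column and then multiplies by a contraction, so $\|Q_2\|\le\rho$. The expectation in $(i)$ equals $\langle ww^{\mathsf T},Q_2^t(uu^{\mathsf T})\rangle$, and the stated bound follows.

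For $(ii)$ we use the Pythagorean argument of Tsitsiklis and Van Roy [5]. The operator in (19) is $I-Q_\lambda$, where
$$Q_\lambda=(1-\lambda)\beta Q(I-\lambda\beta Q)^{-1},\qquad\|Q_\lambda\|\le\nu:=\frac{(1-\lambda)\beta\rho}{1-\lambda\beta\rho}<1 .$$
Coercivity of $I-Q_\lambda$ gives existence and uniqueness.

Let $v=\nabla h^{\theta(\lambda)}-\nabla h_\beta$. By (19), $v$ and $Q_\lambda v$ have the same projection onto the span of the $\nabla\psi_j$. Hence
$$\|v\|^2\le\nu^2\|v\|^2+\min_\theta\|\nabla h^\theta-\nabla h_\beta\|^2 .$$
The result follows because $1-\nu^2\ge1-\nu=(1-\beta\rho)/(1-\lambda\beta\rho)$. ∎

### 4.3 Extension to continuous time

Consider the diffusion $dX=-F(X)\,dt+\sqrt2\,dW$, with generator $L=\Delta-F\cdot\nabla$ and invariant law $\pi$. Write $B(x)=[\partial F_i/\partial x_j]$.

**Assumption A3.** The drift $F$ is smooth, with bounded derivatives of every positive order. For some $\mu>0$ and all $x,u,v$,
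$$v^{\mathsf T}B(x)v\ge\mu|v|^2,\qquad|u^{\mathsf T}B(x)v|\le K\big(u^{\mathsf T}B(x)u\big)^{1/2}\big(v^{\mathsf T}B(x)v\big)^{1/2}.$$

Let $\mathcal P$ be the class of smooth real functions all of whose derivatives have polynomial growth.

**Theorem 4.3.** *Under A3, for all $f,g\in\mathcal P$,*
$$|\langle f,Lg\rangle|\le K\,\|\nabla f\|\,\|\nabla g\| .$$
*If $h,\psi_1,\dots,\psi_d\in\mathcal P$, and $h^\circ$ solves the TD(0) equations $\langle\psi_j,L(h^\circ-h)\rangle=0$, then*
$$\|\nabla h^\circ-\nabla h\|\le K\min_\theta\|\nabla h^\theta-\nabla h\| .$$

Neither $\mu$, nor the dimension, nor the bounds on the derivatives of $F$ enter the conclusion. The proof is in Appendix B.

## 5 Examples

### 5.1 Linear model

Identify $\mathbb R^2$ with $\mathbb C$, and let $a(x)=zx$, where
$$z=(1-1/T)e^{i\alpha},\qquad T^{-1}\le\alpha\le T^{-1/2}.$$
Assumption A2 holds with $K=\max\{1,|1-z|/(1-|z|^2)\}\asymp\alpha T$.

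Take $\beta=1$, the single basis function $\psi=x_1$, and the cost $c=(I-P)x_2$. Then $h=x_2$, and the minimum in (2) equals one. The law $\pi$ is an isotropic Gaussian, and (3) gives $\theta^\circ=-\operatorname{Im}z/(1-\operatorname{Re}z)$. Hence
$$\|\nabla h^\circ-\nabla h\|=\frac{|1-z|}{1-\operatorname{Re}z}\asymp\alpha T .$$
So the factor in Theorem 4.1 must grow at least linearly in $K$. At $\alpha=T^{-1/2}$ it has order $\sqrt T$, which shows that A1 alone is not enough.

In continuous time, take $F(x)=(1+i\omega)x$, with the same $\psi$ and $h$. Then $K=\sqrt{1+\omega^2}$ and $\theta^\circ=\omega$. The second bound of Theorem 4.3 holds with equality.

### 5.2 Langevin algorithms

The recursion
$$X(t+1)=X(t)-\gamma F(X(t))+\sqrt{2\gamma}\,N(t+1)$$
takes the form (1) after rescaling the state.

Suppose that $F=\nabla U$, with $U\in C^2$ and $\mu I\preceq\nabla^2U\preceq\gamma^{-1}I$. Then $K=1$, and we may take $T=\max\{2,1/(\gamma\mu)\}$. The step size need not shrink with the dimension, so $\pi$ may be far from the Gibbs law in total variation. The sector constant is nevertheless polylogarithmic in $1/(\gamma\mu)$.

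A gradient structure is not needed. Suppose that $B$ satisfies the two inequalities in A3, and that $\gamma K^2\|B(x)\|_{\rm op}\le1$ for all $x$. Then $\gamma|B^{\mathsf T}v|^2\le v^{\mathsf T}Bv$, and so $|v|_x^2\ge\gamma\,v^{\mathsf T}Bv$. Thus A2 holds with the same $K$, and A1 holds with $T=2/(\gamma\mu)$.

## 6 Conclusions

In differential TD-learning the sensitivity process is an input to the algorithm. Here it is used only in the analysis. If the Jacobian does not rotate much faster than it contracts, the chain satisfies a sector condition, and ordinary TD-learning already approximates the gradient well.

Three limitations should be noted:

- The proof requires additive Gaussian noise and uniform contraction. It covers the linear example of [1], but not the speed-scaling queue.
- We have not optimized $C_0$. We do not know whether the logarithms, or the second power of $K$, are necessary in discrete time.
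- Theorem 4.1 compares the limits of the algorithms. It does not compare their variances, and it does not improve the known factors for the $L_2(\pi)$ norm.

## Appendices

### A Proof of Lemma 3.2

For $t\le0$ let $e_t=(\Pi_t-\Pi_{t-1})\Phi=\Pi_t\mathbf 1\{n_t>m\}\Phi$. Then $\|\Phi-\Pi\Phi\|^2=\sum_{t\le0}\|e_t\|^2$. We split $e_t$ according to the size of $n_{t-1}$.

Since $\Pi_t$ commutes with the contraction $A_{t-1}^{\mathsf T}$, the recursion (10) gives
$$\|\Pi_tD_t\Phi\|^2\ge\|\Pi_tD_{t-1}\Phi\|^2=\|\Pi_{t-1}D_{t-1}\Phi\|^2+\|D_{t-1}e_t\|^2 .$$
Summing gives $\sum_{t\le0}\|D_{t-1}e_t\|^2\le\delta$. By (8),
$$\sum_{t\le0}\|\mathbf 1\{n_{t-1}\ge r\}e_t\|^2\le\delta/r.\tag{20}$$

For the other part, fix $t$. For $0\le i\le r$ put
$$\Lambda_i=\mathbf 1\{n_t>m-i,\ n_{t-1}<r+i\},\qquad x_i=\|\Lambda_i\Phi\| .$$
Note that $\|\mathbf 1\{n_{t-1}<r\}e_t\|\le x_0$.

For $i<r$, let $\Lambda'=\mathbf 1\{n_t>m-i-1,\ n_{t-1}<r+i\}$. By (8),
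$$D_t\Lambda_i=\Lambda'D_t,\qquad D_{t-1}\Lambda_{i+1}=\Lambda'D_{t-1}.$$
We have $n_t>8r$ on the range of $\Lambda_i$, and $n_{t-1}<2r$ on the range of $\Lambda_{i+1}$. Therefore
$$\sqrt{8r}\,x_i\le\|\Lambda'D_t\Phi\|\le\|\Lambda'D_{t-1}\Phi\|+\|D'_{t-1}\Phi\|\le\sqrt{2r}\,x_{i+1}+\|D'_{t-1}\Phi\| .$$
Iterating, and using $\sqrt{8r}\,x_r\le\|D_t\Phi\|$, we get
$$\sqrt{8r}\,x_0\le2^{-r}\|D_t\Phi\|+2\|D'_{t-1}\Phi\| .$$
Square and sum over $t$. By (11) and $4^r\ge T$,
$$\sum_{t\le0}\|\mathbf 1\{n_{t-1}<r\}e_t\|^2\le CK^2\delta/r .$$
Adding (20) and recalling that $m=9r$ proves the lemma. ∎

### B Proof of Theorem 4.3

Let $X^x(t)$ be the stochastic flow, and define the random fields
$$v_t(x)=\nabla_x\big[f(X^x(t))\big],\qquad w_t(x)=\nabla_x\big[g(X^x(t))\big].$$
Under A3, the first and second derivatives of the flow in $x$ are $O(e^{-\mu t})$. Each moment of $X^x(t)$ is bounded by a polynomial in $|x|$, uniformly in $t$.

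Under $\mathsf E_\pi$ we evaluate $v_t$, $w_t$ and $B$ at an initial point $x\sim\pi$. We claim that
$$-\langle f,Lg\rangle=2\int_0^\infty\mathsf E_\pi[w_t^{\mathsf T}Bv_t]\,dt.\tag{21}$$

For the symmetric part, use stationarity to move the time interval from $[0,t]$ to $[-t,0]$. Both fields then solve $\dot y=-B(X(-t))^{\mathsf T}y$. Differentiating their scalar product and integrating over $t$ gives
$$\langle\nabla f,\nabla g\rangle=\int_0^\infty\mathsf E_\pi[w_t^{\mathsf T}(B+B^{\mathsf T})v_t]\,dt.\tag{22}$$

For the skew part, define $\mathcal J\alpha=\operatorname{div}\alpha-F\cdot\alpha$ on vector fields. With summation over repeated indices, the product rule gives
$$\mathcal JL\alpha=L\mathcal J\alpha+LF\cdot\alpha+(2B_{ij}-B_{ji})\partial_j\alpha_i,\qquad\mathcal J(B^{\mathsf T}\alpha)=LF\cdot\alpha+B_{ij}\partial_j\alpha_i .$$
Let $\alpha_t(x)=\mathsf E[f(X^x(t))\,w_t(x)]$. This field has coordinates in $\mathcal P$, and it solves the backward equation $\dot\alpha_t=L\alpha_t-B^{\mathsf T}\alpha_t$. Since $\pi(L\mathcal J\alpha_t)=0$,
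$$\frac d{dt}\pi(\mathcal J\alpha_t)=\pi\big((B_{ij}-B_{ji})\partial_j\alpha_{t,i}\big)=\mathsf E_\pi[w_t^{\mathsf T}(B-B^{\mathsf T})v_t].$$
The term containing $\partial_jw_{t,i}$ has dropped out because it is symmetric in $i$ and $j$.

We have $\pi(\mathcal J\alpha_0)=\langle f,Lg\rangle+\langle\nabla f,\nabla g\rangle$. The bounds on the flow give $\pi(\mathcal J\alpha_t)\to0$. Integrating over $t$ and adding (22) proves (21).

Apply A3 and Cauchy–Schwarz to (21), and evaluate the two resulting factors by (22). This gives $|\langle f,Lg\rangle|\le K\|\nabla f\|\|\nabla g\|$.

Finally, with $e=h^\circ-h$ and $e'=h^\theta-h$,
$$\|\nabla e\|^2=-\langle e,Le\rangle=-\langle e',Le\rangle\le K\|\nabla e'\|\,\|\nabla e\|.\qquad∎$$
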